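# Approximate diagonalization of complex symmetric matrices: a linear gap between congruence and similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex symmetric $n\times n$ matrices $A_j$ with an invertible linear combination $A(\lambda_0)$ are simultaneously diagonalizable *via congruence* exactly when the matrices $A(\lambda_0)^{-1}A_j$ are simultaneously diagonalizable *via similarity*. We ask whether this equivalence passes to limits, and show that it fails by the largest possible order. For every large $n$ we construct $46$ matrices for which the second family can be approximated by diagonalizable families and the first cannot, even after it is bordered by $cn$ zero rows and columns. Here $c>0$ is an absolute constant, and a border of width $n$ always suffices. Equivalently, a tensor in $\mathbb C^{46}\otimes S^2\mathbb C^n$ can have border rank $n$ and partially symmetric border rank at least $(1+c)n$.

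## 1. Introduction

Our purpose is to decide whether approximate diagonalization via congruence can be reduced to the corresponding problem for similarity. Let $A_1,\dots,A_m$ be complex symmetric $n\times n$ matrices such that some $A(\lambda_0)=\sum_j(\lambda_0)_jA_j$ is invertible, and put $L_j=A(\lambda_0)^{-1}A_j$. Bustamante, Mellon and Velasco [3, Theorem 7] proved that the $A_j$ are simultaneously diagonalizable via congruence (SDC) if, and only if, the $L_j$ are simultaneously diagonalizable via similarity (SDS). They also showed that a common kernel has no effect on the SDC property, and remarked that in genetics the $L_j$ often commute without being diagonalizable. One then hopes that an arbitrarily small perturbation will help, and so we ask:

*If $L_1,\dots,L_m$ is a limit of SDS families, must $A_1,\dots,A_m$ be a limit of SDC families? If not, how large a common kernel must be added to make it one?*

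The difficulty is that a perturbation of the $L_j$ need not keep $A(\lambda_0)L_j$ symmetric.

Limits of SDS families were studied by O'Meara and Vinsonhaler [14]. Limits of SDC families were studied by Wang and Jiang [18], who characterised the pairs and the non-singular triples in the Hermitian and real cases, and showed that commutativity is not enough for larger families. For $m\le3$ the answer to our first question is yes, because the variety of commuting pairs of complex symmetric matrices is irreducible [1, 15]. Theorem 14 below shows that for $m\geq46$ the answer is no, and that the worst case needs a kernel of dimension $\Theta(n)$.

In tensor language we are comparing border rank with partially symmetric border rank. For the exact rank of fully symmetric tensors this is Comon's problem [10, 11, 16]. Its border version is considered in [2] and by Mańdziuk and Ventura [13]. In particular, the two border ranks agree for a *fully* symmetric tensor of order three and minimal border rank with a non-singular pencil (see [13, Section 1]). We show that in the partially symmetric case, under the same hypotheses, they can differ by a constant factor. We have not found a separation of this size in the literature.

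The question also has a meaning for evolution algebras, which are the commutative algebras whose structure matrices are SDC [4]. Some classical genetic algebras are not evolution algebras but are limits of them [4]. Remarks 16 shows that such limits cannot be recognised by isotopy.

The proof starts from the method of trivial negative tangents of Iarrobino and Emsalem [8], used for commuting matrices by Jelisiejew and Šivic [9]. That method excludes approximation without extra variables. To exclude $cn$ extra variables, we make it tolerate errors of small rank at every order of a power series. For this we use dimension expanders [12], which Dvir [5] has applied to tensor rank in a different way.

Section 2 fixes notation. Section 3 contains the construction, the main theorem and an explicit example of size $20$. Section 4 lists what remains open.

## 2. Notation

We write $\mathcal M_{n,r}$ for the complex $n\times r$ matrices, $\mathcal M_n=\mathcal M_{n,n}$, and $\mathcal{MS}_n$ for the symmetric ones. A property holds for a *general* point if it holds on a non-empty Zariski open set. The letters $C,C_1,C_2$ and $c,c_1$ denote positive absolute constants.

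**Definition 1.** A family is *almost SDC* (ASDC) if it is a limit of SDC families, and *almost SDS* (ASDS) if it is a limit of SDS families. The *defect* $\delta(A)$ of $A=(A_j)$ is the least $e\ge0$ such that the matrices $A_j\oplus0_e$ are ASDC.

**Definition 2.** The *border rank* $\underline R(A)$ is the least $r$ such that $A$ is a limit of families $(PD_jQ)_j$, with $P\in\mathcal M_{n,r}$, $Q\in\mathcal M_{r,n}$ and $D_j\in\mathcal M_r$ diagonal. Requiring $P=Q^T$ gives the *partially symmetric border rank* $\underline R_s(A)$.

When a number $\rho\geq0$ has been fixed, $M\approx N$ means that $\operatorname{rank}(M-N)\le C\rho$. The constant may change from line to line, but each argument has a bounded number of steps. The relation is preserved by sums, transposition and multiplication by any matrix.

## 3. Separating congruence from similarity

### 3.1. An upper bound and the construction

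**Lemma 3.** *Let $A_1,\dots,A_m\in\mathcal{MS}_n$, with $A(\lambda_0)$ invertible.*

1. *The $L_j$ are ASDS if, and only if, $\underline R(A)=n$.*
2. *$\underline R_s(A)=n+\delta(A)$.*
3. *If the $L_j$ are ASDS, then the $A_j\oplus A_j$ are ASDC and $\delta(A)\le n$.*

*Proof.* Both border ranks are at least $\operatorname{rank}A(\lambda_0)=n$.

(1) If $L_j=\lim PD_jP^{-1}$, then $A_j=\lim A(\lambda_0)PD_jP^{-1}$. If $A_j=\lim PD_jQ$ with square factors, then $L_j=\lim Q^{-1}D(\lambda_0)^{-1}D_jQ$.

(2) For $Q\in\mathcal M_{n+e,n}$ we have $Q^TD_jQ\oplus0_e=(Q\ \,0)^TD_j(Q\ \,0)$, and $(Q\ \,0)$ is a limit of invertible matrices. For the other inequality, restrict to the upper left block.

(3) Write $A_j=\lim PD_jQ$ with $P,Q$ invertible. The family $A_j\oplus A_j$ is congruent to
$$\begin{pmatrix}0&A_j\\A_j&0\end{pmatrix}=\lim\,(P\oplus Q^T)\begin{pmatrix}0&D_j\\D_j&0\end{pmatrix}(P\oplus Q^T)^T,$$
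which is ASDC. Finally, $A_j\oplus0_n$ is the limit of the congruent families $A_j\oplus\varepsilon^2A_j$. ∎

Let $\Gamma$ be the Petersen graph on $\{1,\dots,10\}$, with adjacency written $a\sim b$. It is cubic and has a perfect matching. Adjacent vertices have no common neighbour, and non-adjacent vertices have exactly one. The vertices at distance two from a vertex $j$ form a hexagon $h_1,\dots,h_6$, and the neighbours $w_1,w_2,w_3$ of $j$ can be labelled so that $w_i$ is adjacent to $h_i$ and $h_{i+3}$.

**Definition 4.** Let $k=10q$ and $n=2k$, and let $E_a\in\mathcal M_{k,q}$ be the inclusion of the $a$th block of coordinates. Let $S\in\mathcal{MS}_k$ be *supported on $\Gamma$*, meaning that its $q\times q$ blocks satisfy $S_{ab}=0$ unless $a\sim b$. Let $D_1,\dots,D_d\in\mathcal M_k$ be diagonal, with $10\le d\le45$ and $D_a=E_aE_a^T$ for $a\le10$. Put
$$B_i=D_iS+SD_i,\qquad A_0=\begin{pmatrix}0&I_k\\I_k&0\end{pmatrix},\qquad A_i=\begin{pmatrix}0&0\\0&B_i\end{pmatrix},\qquad 1\le i\le d.$$

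We take $A(\lambda_0)=A_0$, so that $L_0=I$ and $L_i=\begin{pmatrix}0&B_i\\0&0\end{pmatrix}$. For $a\le10$ write
$$T_a=SE_a=\sum_{b\sim a}E_bS_{ba},\qquad F_a=(E_a\ \ T_a),\qquad J=\begin{pmatrix}0&I_q\\I_q&0\end{pmatrix}.$$
Then $B_a=F_aJF_a^T$.

**Lemma 5.** *The $L_i$ are ASDS. If $S_{ab}$ is invertible for every edge, then also:*

1. *$(F_i\ \,F_j)$ has full column rank for distinct $i,j\le10$;*
2. *if $x_1,\dots,x_{10}\in\mathbb C^k$ satisfy $B_ix_j=B_jx_i$ for all $i,j\le10$, then all $x_j$ vanish.*

*Proof.* Letting $\varepsilon\to0$ in
$$\begin{pmatrix}I&-S/\varepsilon\\0&I\end{pmatrix}\begin{pmatrix}\varepsilon D_i&0\\0&-\varepsilon D_i\end{pmatrix}\begin{pmatrix}I&S/\varepsilon\\0&I\end{pmatrix}=\begin{pmatrix}\varepsilon D_i&B_i\\0&-\varepsilon D_i\end{pmatrix}$$
proves the first assertion.

(1) Suppose $E_ix+T_iy+E_jx'+T_jy'=0$. Some neighbour of $i$ is neither equal nor adjacent to $j$, and its block row gives $y=0$. Likewise $y'=0$, and then $x=x'=0$.

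(2) By (1), $F_i^Tx_j=0$ for all $i\ne j$. Thus $E_i^Tx_j=0$ for $i\neq j$. For $i\sim j$ we then get $0=T_i^Tx_j=S_{ij}E_j^Tx_j$, so $x_j=0$. ∎

For a tuple $X=(X_1,\dots,X_d)$ of $k\times k$ matrices, define
$$\Phi_{ij}(X)=X_iB_j+B_iX_j^T-X_jB_i-B_jX_i^T.\tag{3.1}$$
This will be a block of a commutator of perturbed $L_i$. It vanishes on the *trivial* tuples $X_i=\gamma_iI+B_iY$, where the $\gamma_i$ are scalars and $Y^T=-Y$.

### 3.2. Two properties of a general matrix $S$

#### 3.2.1. Rigidity

**Lemma 6.** *For general $g_1,g_2\in\mathcal M_q$, every $P\in\mathcal M_q$ satisfies*
$$\min_\gamma\operatorname{rank}(P-\gamma I)\le5\max_{i=1,2}\operatorname{rank}[P,g_i].$$

*Proof.* Only scalars commute with a general pair, so let the maximum be $\rho\ge1$. Let $o$ be the dimension of the similarity class of $P$. The centralizer of $P$ has dimension at most $q\max_\gamma\dim\ker(P-\gamma I)$, by the Jordan form. Hence $o\ge q\min_\gamma\operatorname{rank}(P-\gamma I)$.

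The matrices $P$ with a given $o$ form a set of dimension at most $o+q$, since each characteristic polynomial belongs to finitely many classes. For fixed $P$, the $g$ with $\operatorname{rank}[P,g]\le\rho$ form a set of dimension at most $q^2-o+2q\rho$. The pairs $(g_1,g_2)$ arising from given $o,\rho$ therefore fill dimension at most $2q^2-o+(4\rho+1)q$. For a general pair this forces $o\le(4\rho+1)q\le5\rho q$. ∎

To a 6-cycle $v_0,\dots,v_5$ of $\Gamma$ attach the matrix
$$g=S_{v_0v_1}S_{v_2v_1}^{-1}S_{v_2v_3}S_{v_4v_3}^{-1}S_{v_4v_5}S_{v_0v_5}^{-1}.$$
For each vertex $j$, fix a labelling as in Section 3.1 and let $g_1,g_2$ come from the cycles $h_1h_2h_3h_4h_5h_6$ and $h_1w_1h_4h_5w_2h_2$ of $\Gamma-j$. Call $S$ *admissible* if its edge blocks are invertible and these ten pairs satisfy the conclusion of Lemma 6.

Each of the two cycles has an edge missing from the other, so $(g_1,g_2)$ can be any pair of invertible matrices. Hence a general $S$ supported on $\Gamma$ is admissible. In the next three lemmas $S$ is admissible and $\rho\ge0$ is arbitrary.

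**Lemma 7.** *Fix a vertex $j$ and a sign $\sigma=\pm1$. Suppose that matrices $P_l\in\mathcal M_q$ satisfy $P_lS_{li}\approx\sigma S_{li}P_i^T$ for each edge $li$ of $\Gamma-j$. Then there is a scalar $\gamma$ with $P_l\approx\gamma I$ for all $l\ne j$. If $\sigma=-1$ we may take $\gamma=0$.*

*Proof.* By transposition, the hypothesis holds for both orientations of each edge. Going round the two cycles gives $[P_{h_1},g_1]\approx0$ and $[P_{h_1},g_2]\approx0$. Hence $P_{h_1}\approx\gamma I$. If $l$ is joined to $h_1$ by a path of length $s$ in the connected graph $\Gamma-j$, then $P_l\approx\sigma^s\gamma I$. For $\sigma=-1$, the 5-cycle $h_1h_2h_3h_4w_1$ gives $\gamma I\approx-\gamma I$, so $\gamma I\approx0$. ∎

**Lemma 8.** *Fix a vertex $j$ and $X\in\mathcal M_k$. Suppose that for each vertex $i\ne j$ there are matrices $U_i,U_i'$ with*
$$XB_i-B_iX^T\approx B_jU_i+U_i'B_j.$$
*Then $X\approx\gamma I+F_jU$ for some scalar $\gamma$ and some matrix $U$.*

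*Proof.* Write $M\equiv N$ if $M-N\approx F_jU$ for some $U$. For $i\neq j$, Lemma 5 provides $G$ with $F_i^TG=J$ and $F_j^TG=0$. Multiplying the hypothesis by $G$ on the right gives $XF_i\equiv F_iZ$, where $Z=JF_i^TX^TG$. Multiplying this by $G^T$ on the left gives $(JZ)^T\approx JZ$. Thus there are $P_i,Q_i,R_i\in\mathcal M_q$ with
$$XE_i\equiv E_iP_i+T_iQ_i,\qquad XT_i\equiv E_iR_i+T_iP_i^T.\tag{3.2}$$
If $i$ lies on the hexagon, then $j$ is not one of its neighbours. So (3.2) gives, for some $U,U'$,
$$\sum_{l\sim i}(E_lP_l+T_lQ_l)S_{li}\approx E_iR_i+T_iP_i^T+E_jU+T_jU'.\tag{3.3}$$

Every $l\ne j$ has two neighbours $i,i'$ on the hexagon. They are non-adjacent, and $l$ is their only common neighbour. Block row $i'$ of (3.3) therefore reads $S_{i'l}Q_lS_{li}\approx0$. Hence $Q_l\approx0$ for all $l\ne j$.

Next, the block row of a neighbour of $j$ not adjacent to $i$ gives $U'\approx0$. The block rows $l\sim i$ then give $P_lS_{li}\approx S_{li}P_i^T$. Every edge of $\Gamma-j$ meets the hexagon, so Lemma 7 yields $P_l\approx\gamma I$. Thus $(X-\gamma I)E_l\equiv0$ for all $l\ne j$.

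For $i\sim j$, the second relation in (3.2) now reads $(X-\gamma I)E_j\equiv E_iR_iS_{ji}^{-1}$. Compare $i=w_1$ with $i=w_2$. The matrix $(E_{w_1}\ E_{w_2}\ F_j)$ has full column rank, so $R_{w_1}\approx0$. Hence $(X-\gamma I)E_j\equiv0$ as well. ∎

**Lemma 9.** *If $\operatorname{rank}\Phi_{ij}(X)\le\rho$ for all $i,j$, then there is a trivial tuple with $X_i\approx\gamma_iI+B_iY$ for all $i$.*

*Proof.* We may subtract trivial tuples from $X$. Lemma 8 applies to each $X_j$ with $j\le10$. After subtracting scalars, we may assume that $X_j\approx F_jJV_j$ with $V_j\in\mathcal M_{2q,k}$. Put $M_{ij}=V_iF_j+F_i^TV_j^T$. Then
$$\Phi_{ij}(X)\approx F_iJM_{ij}JF_j^T-F_jJM_{ji}JF_i^T,$$
so Lemma 5(1) gives $M_{ij}\approx0$ for distinct $i,j\le10$.

We next treat the diagonal blocks. Let $F=(F_1\cdots F_{10})$, and let $V$ be the column of blocks $V_j$. The matrix with blocks $M_{ij}$ is $M=VF+F^TV^T$. Let $\Omega$ be the direct sum of ten copies of $\omega=\begin{pmatrix}0&I_q\\-I_q&0\end{pmatrix}$. Since $S$ is symmetric, $F\Omega F^T=S^T-S=0$. Hence $F\Omega M\Omega F^T=0$, and so
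$$\sum_aF_a\begin{pmatrix}\alpha_a&P_a\\P_a^T&\beta_a\end{pmatrix}F_a^T\approx0,\qquad\text{where }\begin{pmatrix}\alpha_a&P_a\\P_a^T&\beta_a\end{pmatrix}=\omega M_{aa}\omega.$$
We read off the blocks of this sum.

- If $l,i$ are distinct neighbours of $a$, block $(l,i)$ is $S_{la}\beta_aS_{ai}$. So all $\beta_a\approx0$.
- The diagonal blocks then give $\alpha_a\approx0$.
- For an edge $li$, block $(l,i)$ is $P_lS_{li}+S_{li}P_i^T$. Lemma 7 with $\sigma=-1$, used for two choices of $j$, gives $P_a\approx0$ for all $a$.

Thus $M\approx0$.

The matrix $F$ has a right inverse $F^+$. From $MF^+\approx0$ we get $V\approx F^TY$, with $Y=-V^TF^+$. Then $F^T(Y+Y^T)F\approx0$, so we may replace $Y$ by its skew-symmetric part. We obtain $X_j\approx B_jY$ for $j\le10$. Subtracting this trivial tuple, we may assume that $X_j\approx0$ for $j\le10$.

Finally let $l>10$. Now $X_lB_i-B_iX_l^T\approx0$ for all $i\le10$. Lemma 8 with $j=1,2$ gives
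$$X_l\approx\gamma I+F_1U\approx\gamma'I+F_2U'.$$
If $\gamma=\gamma'$, Lemma 5(1) gives $U\approx0$. Otherwise $I_k\approx$ a matrix of rank at most $4q$. Then $6q\le C\rho$, and every $k\times k$ matrix is $\approx0$. In both cases $X_l\approx\gamma I$. ∎

#### 3.2.2. Expansion

From here to the end of Theorem 14, $d=45$ and $q$ is a multiple of $8^{35}$. Let $\Xi=\{\pm1,\pm2,\pm3,\pm4\}$. Choose diagonal $\Delta_1,\dots,\Delta_{35}\in\mathcal M_q$ such that the vectors $((\Delta_i)_{\alpha\alpha})_{i}$, $1\le\alpha\le q$, run through $\Xi^{35}$ with equal multiplicities. Put $D_{10+i}=\Delta_i\oplus\dots\oplus\Delta_i$, with ten summands.

We use the following form of the Schwartz–Zippel lemma [6]. For a non-zero polynomial $f$ in $p$ variables, the orders of vanishing of $f$ at the points of $\Xi^p$ add up to at most $|\Xi|^{p-1}\deg f$.

**Lemma 10.** *For general $M\in\mathcal M_q$, the matrices $K_i=\Delta_iM+M\Delta_i$ satisfy*
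$$\dim\sum_{i=1}^{35}K_iW\ge29\dim W$$
*for every subspace $W\subseteq\mathbb C^q$ with $\dim W\le q/140$.*

*Proof.* Let $H_i=\Delta_i\oplus(-\Delta_i)$, and let $\Lambda=\{(Mw,w):w\in\mathbb C^q\}$. This is a general $q$-dimensional subspace of $\mathbb C^{2q}$. The map $(x,y)\mapsto x-My$ has kernel $\Lambda$ and sends $H_i(Mw,w)$ to $K_iw$. It therefore suffices to prove two bounds for every $U\subseteq\Lambda$ of dimension $1\le a\le q/140$:

(a) $\dim\big(\Lambda\cap\sum_iH_iU\big)\le3a$;

(b) the space $\mathcal R(U)=\{(u_i)\in U^{35}:\sum_iH_iu_i=0\}$ has dimension at most $3a$.

In the Grassmannian, the $\Lambda$ containing a given $b$-dimensional subspace have codimension $bq$.

For (a), consider the pairs $(U,U')$ with $\dim U=a$, $\dim U'=3a$ and $U'\subseteq\sum H_iU$. They form a set of dimension at most $2qa+105a^2<3qa$. So a general $\Lambda$ contains no such $U'$.

For (b), take a counterexample $U\subseteq\Lambda$ of least dimension $a$. For $\lambda\in\mathbb C^{35}$ define $\epsilon_\lambda:\mathcal R(U)\to U$ by $\epsilon_\lambda(u)=\sum\lambda_iu_i$. Choose $\lambda$ giving the maximum rank $r$, and let $U_1=\operatorname{im}\epsilon_\lambda$. As in Flanders' argument [7], every $\epsilon_\mu$ maps $\ker\epsilon_\lambda$ into $U_1$, since otherwise $\epsilon_{\lambda+\varepsilon\mu}$ would have larger rank for small $\varepsilon\ne0$. Hence $\ker\epsilon_\lambda\subseteq\mathcal R(U_1)$. If $r<a$, minimality gives $3a<\dim\mathcal R(U)\le r+3r$. So in all cases $r>3a/4$.

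Let the columns of $Z\in\mathcal M_{2q,a}$ be a basis of $U$. Choose $r$ elements of $\mathcal R(U)$ with independent images under $\epsilon_\lambda$. They give $R_1,\dots,R_{35}\in\mathcal M_{a,r}$ such that
$$\sum_iH_iZR_i=0$$
and the pencil $R(\mu)=\sum\mu_iR_i$ has maximum rank $r$. This equation says that row $\alpha$ of $Z$ lies in the left kernel of $R(\eta_\alpha)$, where $\eta_\alpha=((H_i)_{\alpha\alpha})_i$.

A non-zero $r\times r$ minor of $R(\mu)$ has degree $r$, and vanishes at $\eta$ to order at least $r-\operatorname{rank}R(\eta)$. The $\eta_\alpha$ are equidistributed on $\Xi^{35}$, so the average rank of $R(\eta_\alpha)$ is at least $7r/8>21a/32$. For a given pencil, $Z$ therefore lies in a space of dimension at most $2q\cdot11a/32$. All such pairs $(R,Z)$ form a set of dimension at most
$$35a^2+\tfrac{11}{16}qa<qa.$$
A general $\Lambda$ contains the columns of no such $Z$ of rank $a$, a contradiction. ∎

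**Lemma 11.** *For general $S$ supported on $\Gamma$, every subspace $W\subseteq\mathbb C^k$ with $\dim W\le q/140$ satisfies $\dim\sum_{i=11}^{45}B_iW\ge29\dim W$.*

*Proof.* The condition is Zariski open in $S$, because Grassmannians are projective. So one example is enough. Put blocks $M$ and $M^T$ on the edges of a perfect matching and zeros elsewhere, where both $M$ and $M^T$ satisfy Lemma 10. Up to a permutation of block rows, $B_{10+i}$ is a direct sum of copies of $K_i$ and $K_i^T$.

Let $W_a$ consist of the $a$th block components of those vectors in $W$ whose earlier components vanish. Then $\sum_a\dim W_a=\dim W$. The corresponding space for $\sum_iB_{10+i}W$, after the permutation, contains $\sum_iK_iW_a$ or $\sum_iK_i^TW_a$. Apply Lemma 10 to each $W_a$ and add. ∎

Fix an admissible $S$ satisfying Lemma 11.

### 3.3. Rigidity over power series

Let $\mathcal O=\mathbb C[[t]]$ and $\mathbb K=\mathbb C((t))$. For a matrix $Z$ over $\mathbb K$ and $s\in\mathbb Z$, let $\operatorname{rk}_sZ$ be the least rank of a matrix that agrees with $Z$ modulo $t^s\mathcal O$. It equals the number of entries of valuation less than $s$ in the Smith form of $Z$. We use the following properties.

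- It is subadditive, invariant under transposition, and does not increase under multiplication by matrices over $\mathcal O$.
- We have $\operatorname{rk}_sZ\le\operatorname{rank}Z$, with equality for large $s$. We write $\operatorname{rk}_\infty$ for the rank.
- If $Z$ has entries in $\mathcal O$, then $\operatorname{rk}_1Z=\operatorname{rank}Z(0)$.
- If $Z$ is $p\times k$, consider the image of $\mathcal O^k$ under $Z$ in $(\mathbb K/\mathcal O)^p$. Its elements killed by $t$ form a subspace $\operatorname{soc}Z$ of $(t^{-1}\mathcal O/\mathcal O)^p=\mathbb C^p$, of dimension $\operatorname{rk}_0Z$.

Let $\widetilde B_i$ be any symmetric matrices over $\mathcal O$ with $\widetilde B_i(0)=B_i$. Define $\widetilde\Phi_{ij}$ and trivial tuples over $\mathbb K$ by using $\widetilde B_i$ in place of $B_i$. Let $\mathbf X$ and $\mathbf B$ denote the $dk\times k$ columns of blocks $X_i$ and $\widetilde B_i$.

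A matrix over $\mathcal O$ that is injective at $t=0$ has a left inverse over $\mathcal O$. Lemma 5(2) therefore has two consequences. First, for all matrices $Z_1,\dots,Z_{10}$ and all $s\le\infty$,
$$\max_{j\le10}\operatorname{rk}_sZ_j\le100\max_{i,j\le10}\operatorname{rk}_s(\widetilde B_iZ_j-\widetilde B_jZ_i).\tag{3.4}$$
Second, since $B_1,\dots,B_{10}$ have no common kernel, there is a matrix $\Theta$ over $\mathcal O$ with $\Theta\mathbf B=I_k$ whose block columns beyond the tenth are zero. Put $N=I-\mathbf B\Theta$, so that $N\mathbf B=0$.

The next lemma keeps errors from accumulating from one order in $t$ to the next.

**Lemma 12.** *Let $X$ be a tuple over $\mathbb K$ with $\operatorname{rank}\widetilde\Phi_{ij}(X)\le\rho$ for all $i,j$, and let $s\in\mathbb Z$. If $\operatorname{rk}_s(N\mathbf X)\le q/140$, then $\operatorname{rk}_s(N\mathbf X)\le d^2\rho$.*

*Proof.* Replacing $X$ by $t^{-s}X$, assume $s=0$. Let $\mathcal F=\operatorname{soc}(N\mathbf X)\subseteq(\mathbb C^k)^d$ and $a=\dim\mathcal F$. Put
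$$\Psi_{ij}=X_j\widetilde B_i+\widetilde B_jX_i^T,\qquad\text{so that}\qquad\widetilde\Phi_{ij}(X)=\Psi_{ji}-\Psi_{ij}.$$
Let $\Psi_i$ be the column of blocks $\Psi_{i1},\dots,\Psi_{id}$, and let $\Psi$ be the column of all the $\Psi_i$. Since $\Psi_i=\mathbf X\widetilde B_i+\mathbf BX_i^T$, we have
$$N\Psi_i=N\mathbf X\widetilde B_i.\tag{3.5}$$

*Lower bound for $\operatorname{rk}_0\Psi$.* By the Smith form, some left multiple of $N\mathbf X$ by a matrix over $\mathcal O$ equals $t^{-1}V$, where $V$ is $a\times k$ over $\mathcal O$ and $V(0)$ has rank $a$. By (3.5), the column of blocks $t^{-1}V\widetilde B_i$ is such a multiple of $\Psi$. Let $W$ be the column space of $V(0)^T$. Lemma 11 gives
$$\operatorname{rk}_0\Psi\ge\dim\sum_iB_iW\ge29a.\tag{3.6}$$

*Upper bound for $\operatorname{rk}_0\Psi$.* The common kernel of the $\widetilde\Phi_{ij}(X)$ in $\mathcal O^k$ is a direct summand of corank at most $d^2\rho$. Restrict $\Psi$ to it, and let $\mathcal P$ be the space $\operatorname{soc}$ of the restriction. Then
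$$\operatorname{rk}_0\Psi\le\dim\mathcal P+d^2\rho.\tag{3.7}$$
An element of $\mathcal P$ is a symmetric array $\psi=(\psi_{ij})$ of vectors in $\mathbb C^k$. By (3.5), its rows $\psi_i=(\psi_{ij})_j$ satisfy $N(0)\psi_i\in\mathcal F$.

Let $\mathcal P_0\subseteq\mathcal P$ be defined by $N(0)\psi_i=0$ for $i\le10$. It has codimension at most $10a$. For $\psi\in\mathcal P_0$ and $i\le10$ we have $\psi_{ij}=B_jx_i$ for all $j$, where $x_i=\Theta(0)\psi_i$. Symmetry and Lemma 5(2) give $x_i=0$. Thus $\psi_{ij}=0$ whenever $i\le10$ or $j\le10$. It follows that $\Theta(0)\psi_i=0$, and hence $\psi_i\in\mathcal F$, for every $i$.

We now count as in Cartan's test for a prolongation. For $I\subseteq\{11,\dots,45\}$, let $f(I)$ be the dimension of the space of elements of $\mathcal F$ whose components in $\{1,\dots,10\}\cup I$ vanish. If the rows of $\psi\in\mathcal P_0$ indexed by $I$ vanish, then by symmetry every row lies in that space. Taking the rows in increasing order, and then in decreasing order, gives
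$$\dim\mathcal P_0\le\sum_{i=11}^{45}f(\{11,\dots,i-1\}),\qquad\dim\mathcal P_0\le\sum_{i=11}^{45}f(\{i+1,\dots,45\}).$$
Together these sums contain $f(\emptyset)\le a$ twice, and $34$ pairs of complementary sets. Each pair contributes at most $a$, because the two subspaces of $\mathcal F$ meet only in $0$. Hence $\dim\mathcal P_0\le18a$ and $\dim\mathcal P\le28a$.

Now (3.6) and (3.7) give $29a\le28a+d^2\rho$. ∎

**Theorem 13.** *There are absolute constants $c_1,C>0$ with the following property. If $\rho\le c_1q$, and a tuple $X$ over $\mathbb K$ satisfies $\operatorname{rank}\widetilde\Phi_{ij}(X)\le\rho$ for all $i,j$, then there are $\gamma_i\in\mathbb K$ and a skew-symmetric $Y$ over $\mathbb K$ such that*
$$\operatorname{rank}(X_i-\gamma_iI-\widetilde B_iY)\le C\rho,\qquad1\le i\le d.$$

*Proof.* We first claim that, for every such $X$ and every $s\le\infty$,
$$\operatorname{rk}_s(N\mathbf X)\le d^2\rho\ \Longrightarrow\ \operatorname{rk}_s(X_i-\widetilde B_iY)\le C_1\rho\ \text{ for some skew } Y\text{ and all }i.\tag{3.8}$$
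Write $\Theta\mathbf X=Y+Z$, with $Y$ skew and $Z$ symmetric, and let $\widehat X_i$ be the blocks of $N\mathbf X$. Then $X_i=\widehat X_i+\widetilde B_iY+\widetilde B_iZ$, and
$$\widetilde\Phi_{ij}(X)=\widetilde\Phi_{ij}(\widehat X)+2\big(\widetilde B_iZ\widetilde B_j-\widetilde B_jZ\widetilde B_i\big).$$
By (3.4), $\operatorname{rk}_s(Z\widetilde B_j)\le C\rho$ for $j\le10$. Transposing and using $Z=\Theta\mathbf BZ$ gives $\operatorname{rk}_sZ\le C\rho$. This proves (3.8).

For $\gamma\in\mathbb K^d$, let $\boldsymbol\gamma$ be the column of blocks $\gamma_iI$. We construct vectors $\gamma^{(s)}$ such that
$$\operatorname{rk}_sN(\mathbf X-\boldsymbol\gamma^{(s)})\le d^2\rho,\qquad\gamma^{(s+1)}\equiv\gamma^{(s)}\pmod{t^s}.\tag{3.9}$$
We start at a sufficiently negative $s$ with $\gamma^{(s)}=0$.

Suppose that $\gamma^{(s)}$ is given. By (3.8) there is a skew $Y$ for which the tuple
$$X_i'=t^{-s}\big(X_i-\gamma_i^{(s)}I-\widetilde B_iY\big)$$
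satisfies $\operatorname{rk}_0X_i'\le C_1\rho$. Choose $X_i''$ over $\mathcal O$ with $\operatorname{rank}(X_i'-X_i'')\le C_1\rho$. The ranks of the $\widetilde\Phi_{ij}(X'')$ are at most $(1+4C_1)\rho$, and this remains true at $t=0$. Lemma 9 gives $\beta\in\mathbb C^d$ and a complex matrix $Y_0$ with
$$\operatorname{rank}\big(X_i''(0)-\beta_iI-B_iY_0\big)\le C_2\rho.$$
Hence $\operatorname{rk}_1(X_i'-\beta_iI-\widetilde B_iY_0)\le(C_1+C_2)\rho$. Put $\gamma^{(s+1)}=\gamma^{(s)}+t^s\beta$. Since $N\mathbf B=0$,
$$\operatorname{rk}_{s+1}N(\mathbf X-\boldsymbol\gamma^{(s+1)})\le d(C_1+C_2)\rho.$$
The constants do not depend on $s$. Choose $c_1$ so that the right side is at most $q/140$. Lemma 12 then improves the bound to $d^2\rho$, completing the induction.

The $\gamma^{(s)}$ converge to some $\gamma\in\mathbb K^d$. By (3.9), $\operatorname{rk}_sN(\mathbf X-\boldsymbol\gamma)\le d^2\rho$ for all $s$, and so also for $s=\infty$. Apply (3.8) to the tuple $(X_i-\gamma_iI)$. ∎

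### 3.4. The main theorem

**Theorem 14.** *There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $m\ge46$, there is a family $A$ of $m$ matrices in $\mathcal{MS}_n$ with a non-singular pencil, whose matrices $L_j$ are ASDS, and for which*
$$cn\le\delta(A)\le n.$$
*Equivalently, $\underline R(A)=n$ and $(1+c)n\le\underline R_s(A)\le2n$.*

*Proof.* First take $n=20q$ and the family $A_0,\dots,A_{45}$ constructed above. By Lemmas 3 and 5, only the lower bound remains. Suppose that $\underline R_s(A)\le n+e$ with $2e\le c_1q$.

*Step 1: a curve of approximations.* Let $\mathcal Z$ be the Zariski closure of the set of families $A_j'=Q^TD_j'Q$, with $Q\in\mathcal M_{n+e,n}$ and $D_j'$ diagonal. It is irreducible and contains $A$. Wherever $A_0'$ is invertible on $\mathcal Z$, the matrices $L_j'=A_0'^{-1}A_j'$ satisfy Strassen's inequality [17]
$$\operatorname{rank}[L_i',L_j']\le2e.\tag{3.10}$$
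Indeed, for general parameters $L_j'=Q'M_jQ$, where $M_j=D_0'^{-1}D_j'$ is diagonal and $Q'=A_0'^{-1}Q^TD_0'$ is a left inverse of $Q$. The $M_j$ commute and $I-QQ'$ has rank $e$, which gives (3.10).

On a non-empty open subset of $\mathcal Z$, the matrix $L_1'$ has $n$ distinct eigenvalues. Take an irreducible curve in $\mathcal Z$ through $A$ that meets this subset, and a local parameter on its normalization. This gives symmetric matrices $A_j(t)$ over $\mathcal O$ with $A_j(0)=A_j$, satisfying (3.10) over $\mathbb K$, for which $L_1(t)$ has distinct eigenvalues.

After congruence by the binomial series $(A_0^{-1}A_0(t))^{-1/2}$, we may assume that $A_0(t)=A_0$. Then
$$L_i(t)=\begin{pmatrix}X_i&\widetilde B_i\\Z_i&X_i^T\end{pmatrix},$$
with $\widetilde B_i$ symmetric and $\widetilde B_i(0)=B_i$.

*Step 2: a repeated eigenvalue.* The upper right block of $[L_i(t),L_j(t)]$ is $\widetilde\Phi_{ij}(X)$. So Theorem 13 applies with $\rho=2e$, and provides $\gamma_i$ and a skew $Y$. We have
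$$\begin{pmatrix}I&0\\Y&I\end{pmatrix}\big(L_i(t)-\gamma_iI\big)\begin{pmatrix}I&0\\-Y&I\end{pmatrix}=\begin{pmatrix}W_i&\widetilde B_i\\Z_i'&W_i^T\end{pmatrix},\qquad W_i=X_i-\gamma_iI-\widetilde B_iY\approx0.$$
These matrices still satisfy (3.10). The upper left blocks of their commutators give $\widetilde B_iZ_j'-\widetilde B_jZ_i'\approx0$. By (3.4), $Z_1'\approx0$. Therefore
$$\operatorname{rank}\big(L_1(t)-\gamma_1I\big)\le k+Ce.$$
This rank is at least $2k-1$, because the eigenvalues are distinct. So $e\ge(k-1)/C$, and we conclude that
$$\delta(A)\ge\min\{c_1q/2,\ (k-1)/C\}.$$

*Step 3: other sizes.* For arbitrary large $n$, let $n'\le n$ be the largest multiple of $20\cdot8^{35}$. Take the family of size $n'$, enlarge $A_0$ by an identity block, and enlarge the other matrices by zero blocks. The $L_j$ remain ASDS, and $\underline R_s$ does not decrease. As $n-n'$ is bounded, the conclusion follows with a smaller $c$. For $m>46$, append zero matrices. ∎

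If no extra variables are allowed, the obstruction already occurs in a small explicit case.

**Example 15** ($n=20$, $m=11$). Take $q=1$, $d=10$, and let $S$ be the adjacency matrix of the Petersen graph. Up to a factor $2$, the matrices $A_0,\dots,A_{10}$ represent the quadratic forms
$$\sum_{a=1}^{10}x_ay_a\qquad\text{and}\qquad y_a\sum_{b\sim a}y_b,\quad1\le a\le10.$$
The $L_j$ are ASDS by Lemma 5. We claim that the $A_j$ are not ASDC.

The conclusion of Lemma 6 is automatic for $q=1$, so $S$ is admissible. Lemma 9 with $\rho=0$ says that the kernel of $\Phi=(\Phi_{ij})$ consists exactly of the trivial tuples. On passing from $B_i$ to $\widetilde B_i$, the dimension of the kernel cannot increase and the dimension of the space of trivial tuples cannot decrease. The two spaces therefore still coincide over $\mathbb K$. This replaces Theorem 13 when $e=0$. If the $A_j$ were ASDC, Steps 1 and 2 would give $19\le\operatorname{rank}(L_1(t)-\gamma_1I)\le10$, which is impossible.

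**Remarks 16.** (i) By Lemma 3, the doubled families $A_j\oplus A_j$ in Theorem 14 are ASDC. Thus a direct summand of a non-singular ASDC family can have defect proportional to its size.

(ii) Let $\mathcal A$ be the $n$-dimensional commutative algebra whose structure matrices are a family from Theorem 14 with $m=n$. Replacing structure matrices $D_j$ by $PD_jQ$, with $P,Q$ invertible, is an isotopy of algebras. So $\mathcal A$ is a limit of algebras isotopic to evolution algebras. Nevertheless, $\mathcal A$ is not a limit of evolution algebras, and neither is its direct sum with a zero algebra of dimension less than $cn$.

## 4. Discussion

The reduction from congruence to similarity in [3] is exact, but it does not describe limits. For a fixed number $m\geq46$ of matrices, the largest defect among non-singular families with ASDS matrices $L_j$ has order exactly $n$. The obstruction is a sign. The approximation in Lemma 5 pairs the eigenvalues as $\pm\varepsilon D_i$, and the 5-cycles of the Petersen graph rule out the corresponding symmetric deformation in Lemma 9.

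The constants $46$, $c$ and $n_0$ have not been optimised, and the matrix $S$ in Theorem 14 is general rather than explicit. We do not know whether the ratio $\delta(A)/n$ can approach the upper bound $1$. The two approximate notions agree for $m\le3$ and differ for $m\ge11$, which leaves $4\le m\le10$ undecided.

## References

[1] J. P. Brennan, M. V. Pinto and W. V. Vasconcelos, *The Jacobian module of a Lie algebra*, Trans. Amer. Math. Soc. 321 (1990), 183–196.

[2] J. Buczyński, A. Ginensky and J. M. Landsberg, *Determinantal equations for secant varieties and the Eisenbud–Koh–Stillman conjecture*, J. London Math. Soc. 88 (2013), 1–24.

[3] M. D. Bustamante, P. Mellon and M. V. Velasco, *Solving the problem of simultaneous diagonalization of complex symmetric matrices via congruence*, SIAM J. Matrix Anal. Appl. 41 (2020), 1616–1629. Numbering as in arXiv:1908.04228.

[4] M. D. Bustamante, P. Mellon and M. V. Velasco, *Determining when an algebra is an evolution algebra*, Mathematics 8 (2020), 1349.

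[5] Z. Dvir, *Tensor rank and dimension expanders*, arXiv:2511.02670.

[6] Z. Dvir, S. Kopparty, S. Saraf and M. Sudan, *Extensions to the method of multiplicities, with applications to Kakeya sets and mergers*, SIAM J. Comput. 42 (2013), 2305–2328.

[7] H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc. 37 (1962), 10–16.

[8] A. Iarrobino and J. Emsalem, *Some zero-dimensional generic singularities; finite algebras having small tangent space*, Compositio Math. 36 (1978), 145–188.

[9] J. Jelisiejew and K. Šivic, *Components and singularities of Quot schemes and varieties of commuting matrices*, J. Reine Angew. Math. 788 (2022), 129–187.

[10] J. Li, *The Comon rank gap of a third-order symmetric tensor can exceed one*, arXiv:2610.01660.

[11] B. Lovitz, *A 27 × 27 × 27 counterexample to Comon's conjecture*, arXiv:2609.28292.

[12] A. Lubotzky and E. Zelmanov, *Dimension expanders*, J. Algebra 319 (2008), 730–738.

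[13] T. Mańdziuk and E. Ventura, *Symmetrization maps and minimal border rank Comon's conjecture*, arXiv:2411.05721.

[14] K. C. O'Meara and C. Vinsonhaler, *On approximately simultaneously diagonalizable matrices*, Linear Algebra Appl. 412 (2006), 39–74.

[15] D. I. Panyushev, *The Jacobian modules of a representation of a Lie algebra and geometry of commuting varieties*, Compositio Math. 94 (1994), 181–199.

[16] Y. Shitov, *A counterexample to Comon's conjecture*, SIAM J. Appl. Algebra Geom. 2 (2018), 428–443.

[17] V. Strassen, *Rank and optimal computation of generic tensors*, Linear Algebra Appl. 52/53 (1983), 645–685.

[18] A. L. Wang and R. Jiang, *New notions of simultaneous diagonalizability of quadratic forms with applications to QCQPs*, arXiv:2101.12141.
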